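# Distance Metric Learning with Factorized Sub-gradient Descent: Exponential Time without Noise, Polynomial Time with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis metric is often learned by writing it as $M=AA^\top$ and running sub-gradient descent on $A$. When the factor is square or wider, every local minimum is global. We prove that the method can nevertheless take exponential time. There are LMNN instances in dimension $d$, of polynomial size and scale, on which the full and the stochastic sub-gradient method with small steps stay away from the optimum for $2^d$ iterations. This holds for every width $p\ge d$ and every polynomially scaled and conditioned starting point, and it survives inverse-polynomial perturbations of the data. It also holds for gradient descent and gradient flow on a strongly convex quadratic with polynomial condition number. We then show that adding Gaussian noise to the factor removes the obstruction for every coercive Lipschitz convex objective. At width $2d+2$, the noisy method reaches normalized accuracy $\varepsilon$ in $O(d^2\varepsilon^{-3}\log(d/\varepsilon))$ stochastic steps, with no smoothing and no eigenvector computation.

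**Keywords:** metric learning, semi-definite programming, Burer–Monteiro factorization, sub-gradient methods, lower bounds, Langevin dynamics

## 1. Introduction

Many metric learning models minimize a convex function of a positive semi-definite (p.s.d.) matrix $M$. A standard example is large margin nearest neighbor classification, or LMNN (Weinberger et al., 2005). The p.s.d. constraint is expensive to enforce, since projection needs an eigen-decomposition. Ying and Li (2012) reduced the cost per step to one leading eigenvector. A cheaper and widely used alternative is to substitute $M=AA^\top$ and descend on $A$ (Torresani and Lee, 2007).

The substitution destroys convexity. Ying and Li (2012, Section 4) raised this concern, and noted that the argument of Burer and Monteiro (2003) does not evidently cover the hinge loss. For a square factor, spurious local minima are easy to exclude (Section 2). The real question is whether descent on the factor reaches the optimum *in polynomial time*, as the convex methods do. To our knowledge, this was unknown even for quadratic objectives.

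Our contribution has two parts.

Firstly, the answer is no (Theorems 4 and 6). We construct an open set of LMNN instances on which factorized descent needs exponential time. Random initialization, additional columns and mini-batch sampling do not help. In fact, no small *multiplicative* perturbation of the update helps, even one chosen with knowledge of the optimum. Du et al. (2017) proved an exponential lower bound for gradient descent on a specially assembled non-convex function. In our examples the underlying problem is convex, and the factorization is the only source of non-convexity.

Secondly, small *additive* noise makes the same iteration polynomial on every instance, provided the factor has two extra columns (Theorem 9). This needs no smoothness, genericity or statistical assumption. The noise acts as an implicit log-determinant barrier.

Section 2 describes the model and the method. Section 3 proves the lower bound, and Section 4 analyzes the noisy algorithm. Section 5 compares the results with earlier work, and Section 6 concludes.

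## 2. Metric Learning Model and Factorized Formulation

Let $\mathbb S^d$ be the symmetric $d\times d$ matrices and $\mathbb S^d_+$ the p.s.d. cone, with $\langle X,Y\rangle=\mathbf{Tr}(X^\top Y)$. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The positive and negative parts of $X\in\mathbb S^d$ are $X_+,X_-\succeq0$. The matrix $\mathrm{off}(X)$ is $X$ with its diagonal set to zero.

An LMNN instance consists of points $x_i\in\mathbb R^d$, a set $\mathcal S$ of similar pairs and a set $\mathcal T$ of triplets. Put $X_{ij}=(x_i-x_j)(x_i-x_j)^\top$ and $X_{\mathcal S}=\sum_{(i,j)\in\mathcal S}X_{ij}$. For $\tau=(i,j,k)\in\mathcal T$, put $C_\tau=X_{jk}-X_{ij}$. The task is to minimize
$$f(M)=\langle X_{\mathcal S},M\rangle+\sum_{\tau\in\mathcal T}\big(1-\langle C_\tau,M\rangle\big)_+\tag{1}$$
over $\mathbb S^d_+$. This is formulation (7) of Ying and Li (2012), with equal weights on its two terms.

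For a convex $f$ and a width $p\ge d$, the *factorized sub-gradient method* is
$$A_{t+1}=(I-\alpha_tG_t)A_t,\qquad M_t=A_tA_t^\top,\qquad A_t\in\mathbb R^{d\times p},\tag{2}$$
where $G_t\in\partial f(M_t)$. In the stochastic version, the sum over triplets is replaced by a rescaled uniform mini-batch, so the conditional mean of $G_t$ is a sub-gradient.

Every local minimizer of $A\mapsto f(AA^\top)$ is global. Indeed, write $A=M^{1/2}V$ with $VV^\top=I$. If $f(M')<f(M)$, then the continuous path $((1-t)M+tM')^{1/2}V$ starts at $A$ and has a strictly smaller value for all $0<t\le1$. See Burer and Monteiro (2005) and Levin et al. (2025) for this type of argument.

## 3. An Exponential Lower Bound

We first treat a quadratic objective in continuous time, allowing arbitrary small errors in the gradient. The hinge loss, the discrete steps and the sampling noise are then absorbed into these errors.

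### 3.1 A Hard Quadratic Objective

Fix $\beta\ge1$ and let $d=2n+1$. Throughout this section, $n$ is sufficiently large in terms of $\beta$. Define
$$s=2d^{\beta+1},\quad \lambda=\frac1{4n^2},\quad H=\frac{128}{\lambda^2},\quad \theta=\frac{\lambda}{16n^2s^2},$$
$$K=\theta^{-18},\quad r=\frac\theta K,\quad \sigma=8nsr,\quad L=K^{30},\quad R=L^8 .$$
These numbers and their inverses are $d^{O(1)}$, and $\theta\le n^{-8}$.

Split the coordinates into block $0$, which is $\{0\}$, and blocks $\{2j-1,2j\}$ for $1\le j\le n$. Name the entries of the diagonal blocks of $M$ by
$$M_{00}=Ru_0,\qquad M^{(j)}=\begin{pmatrix}u_j&r_j\\ r_j&v_j/K\end{pmatrix},$$
and set $u_{-1}=1$ and $u_{n+1}=0$. Let $J$ have the entry $r$ at the positions of the $r_j$ and zeros elsewhere. With $\Delta=\mathrm{off}(M)-J$, our objective is
$$q(M)=\varphi(M)+\frac L2\|\Delta\|_F^2,$$
$$\varphi(M)=\frac12\sum_{j=0}^{n+1}(u_j-u_{j-1})^2+\lambda\sum_{j=1}^nu_j+\frac H2\sum_{j=1}^n(v_j-u_{j-1})^2 .$$
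The squared terms determine the $u_j$, then the $v_j$, and all off-diagonal entries. Hence $q$ is strongly convex, with condition number $d^{O(1)}$. Its gradient is
$$G=\nabla q(M)=\mathrm{diag}(a_0/R,\,a_1,Kb_1,\dots,a_n,Kb_n)+L\Delta,$$
where $a_0=2u_0-1-u_1-b_1$, $b_{n+1}=0$, and, for $1\le j\le n$,
$$a_j=2u_j-u_{j-1}-u_{j+1}+\lambda-b_{j+1},\qquad b_j=H(v_j-u_{j-1}).\tag{3}$$

The mechanism is as follows. A front of positive values $u_j$ must advance along the chain, and it can pass a block only when that block is well away from singular. Near a stationary point, $\log\det M^{(j)}$ moves at a rate of about $-2a_j(1+\theta^2/v_j^2)$. Ahead of the front, $a_j>0$ and $v_j$ is tiny, so the determinant falls quickly. When the front arrives, $a_j$ becomes negative but $v_j$ becomes large, so the determinant recovers slowly. Each wait is therefore much longer than all the previous ones together.

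We record some elementary bounds for $M\succeq0$. If $\varphi(M)\le1$, then
$$0\le u_j,v_j\le n,\qquad |v_j-u_{j-1}|\le\lambda/8,\qquad |a_j|,|b_j|\le80n^2.\tag{4}$$
If the trace is at most $\lambda/(nK)$, then all the variables $u_j,v_j$ are at most $\lambda/n$. Therefore
$$\mathbf{Tr}(M)\le\lambda/(nK)\quad\Longrightarrow\quad\varphi(M)\le0.6.\tag{5}$$
On $\Omega=\{M\succeq0:q(M)\le1\}$ we have (4), and also
$$\|\Delta\|_F\le\sqrt{2/L}\le r/4,\qquad \mathbf{Tr}(M)\le R^2,\qquad\|G\|\le L/d.\tag{6}$$

Let $\nu(M)$ be the number of eigenvalues of $M$ that are at least $r/2$. Call a block $j\ge1$ *open* if both its diagonal entries are at least $2r$. On $\Omega$ we have $3r/4\le r_j\le5r/4$. So every block $j\ge1$ has an eigenvalue at least $3r/4$, and an open block has two. By (6) and Weyl's inequality,
$$\nu(M)\ge n+\#\{\text{open blocks}\}\qquad\text{for }M\in\Omega.\tag{7}$$

**Lemma 1** *Let $k_0=\lfloor n/2\rfloor-1$. There is $M^\circ\succeq0$ with $\mathbf{Tr}(M^\circ)\le R^2$ such that $q(M)\ge q(M^\circ)+1/(4n)$ in each of the following cases: (i) $M\succeq0$ and $u_0\le\lambda$; (ii) $M\in\Omega$ and $\nu(M)<n+k_0$.*

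**Proof** Define $M^\circ$ by $u_j=(n+1-j)/(n+2)$, $v_j=u_{j-1}$ and $\Delta=0$. It is diagonally dominant, hence p.s.d., and $q(M^\circ)\le1/(2n)+\lambda n/2=5/(8n)$.

In case (ii), (7) gives a block $j\le k_0$ that is not open. Either $u_j<2r$, or $v_j<2\theta$ and then $u_{j-1}\le\lambda$ by (4). So in both cases some $i$ with $0\le i\le k_0$ has $u_i\le\lambda$. Since $u_{-1}=1$, the Cauchy–Schwarz inequality gives $q(M)\ge(1-\lambda)^2/(2k_0+2)\ge7/(8n)$. ■

### 3.2 The Gradient at Nearly Stationary Points

The speed of the factorized flow is $\chi(M)=\|GM^{1/2}\|_F=\|GA\|_F$. The next lemma describes the spectrum of $G$ wherever this speed is small. It spares us from following the trajectory between saddle points.

**Lemma 2** *Let $M\in\Omega$ with $\chi(M)\le1/L$, and let $0\preceq P\preceq I$. Then $\langle G,P\rangle\ge-5n^2$. Moreover,*
$$\langle G,P\rangle\ge\sqrt K-5n^2$$
*if $\mathbf{Tr}(P)\ge\nu(M)+3$, or if $\mathbf{Tr}(P)\ge n+3$ and $u_0\le\lambda/2$.*

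**Proof** *Step 1: reduction to the diagonal blocks.* Let $Y$ be the part of $M$ outside the diagonal blocks. Then $M-Y\succeq0$ and $G=\Gamma+LY$, where $\Gamma$ is block diagonal with blocks
$$a_0/R,\qquad\Gamma^{(j)}=\begin{pmatrix}a_j&\gamma_j\\ \gamma_j&Kb_j\end{pmatrix},\qquad\gamma_j=L(r_j-r).$$
For $j\ge1$, the $j$-th diagonal block of $GM$ satisfies
$$\big\|\Gamma^{(j)}M^{(j)}+L(Y^2)^{(j)}\big\|\le\chi\,\|M^{(j)}\|^{1/2}\le\sqrt{2n}/L.\tag{8}$$
Since $L\|Y\|_F^2\le2$, its upper left entry gives $|\gamma_j|r_j\le80n^3+3$. Hence $\|\Gamma\|\le2K^2$.

Let $w$ be a unit eigenvector of $\Gamma$, supported in one block, with eigenvalue $g>0$. Then
$$g\,w^\top Mw+L\|Yw\|^2=w^\top GMw\le\chi\,\|M^{1/2}w\|,$$
so $g\|M^{1/2}w\|\le\chi$. Consequently $\|\Gamma_+M^{1/2}\|_F\le\sqrt d\,\chi$. The matrix $\widetilde G=G-\Gamma_+=LY-\Gamma_-$ thus satisfies $\|\widetilde GM^{1/2}\|_F^2\le4d/L^2$.

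Now let $w$ be a unit eigenvector of $\widetilde G$ with eigenvalue $g>0$. We have both
$$g\le L\,w^\top Yw\le L\,w^\top Mw\qquad\text{and}\qquad g^2\,w^\top Mw\le4d/L^2.$$
Hence $g^3\le4d/L\le d^{-3}$, and so $\mathbf{Tr}(\widetilde G_+)\le1$. As $\mathbf{Tr}(\widetilde G)=-\mathbf{Tr}(\Gamma_-)$, it follows that $\mathbf{Tr}(\widetilde G_-)\le\mathbf{Tr}(\Gamma_-)+1$. Therefore
$$\langle G,P\rangle\ge\langle\Gamma_+,P\rangle-\mathbf{Tr}(\Gamma_-)-1.\tag{9}$$
We also get $L\|Y\|\le2\mathbf{Tr}(\Gamma_-)+1\le K^3$. Inserting this into (8) gives
$$\|\Gamma^{(j)}M^{(j)}\|\le K^{-20}.\tag{10}$$

*Step 2: a single block.* Three entries of the matrix in (10) are $a_ju_j+\gamma_jr_j$, $\;a_jr_j+\gamma_jv_j/K$ and $\gamma_jr_j+b_jv_j$. Positive semi-definiteness gives $v_j\ge Kr_j^2/n\ge K^{-2}$. Put $\theta_j=Kr_j\in[3\theta/4,5\theta/4]$. Eliminating $\gamma_j$, we obtain
$$|a_ju_j-b_jv_j|\le K^{-10},\qquad\big|Kb_j-a_j\theta_j^2/v_j^2\big|\le K^{-10}.\tag{11}$$
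Let $\delta=K^{-1/3}$. We draw three consequences.

(a) *Always $b_j\le\lambda/8$.* Otherwise $v_j\ge b_j/H\ge\lambda^3/1024$, and (11) gives $Kb_j=O(n^{14})$. This contradicts $b_j>\lambda/8$.

(b) *If $u_j\ge\delta$, then $a_j\le\lambda/8$.* Otherwise (a) and the first part of (11) give $v_j\ge\delta/2$. The second part then gives $b_jv_j\le2a_jK^{-2/3}+K^{-10}$. This is incompatible with $b_jv_j\ge a_jK^{-1/3}-K^{-10}$.

(c) *If $a_j\ge\lambda/2$ and $u_{j-1}<\delta$, then $Kb_j\ge\sqrt K$.* Otherwise $v_j=u_{j-1}+b_j/H\le2\delta$, and (11) gives $Kb_j\ge\lambda\theta^2K^{2/3}/16-1>\sqrt K$.

*Step 3: the chain.* Let $k$ be the largest index in $\{1,\dots,n\}$ with $u_k\ge\delta$, or $k=0$ if there is none. By (3), (a) and (b),
$$u_j\ge\delta\quad\Longrightarrow\quad u_{j-1}-u_j\ge u_j-u_{j+1}+3\lambda/4 .$$
Downward induction from $j=k$ shows that $u_j\ge\delta$ and $u_{j-1}\ge u_j+3\lambda/4$ for $1\le j\le k$. By (4), these $k$ blocks are open, so $\nu(M)\ge n+k$. Also, $u_0\le\lambda/2$ forces $k=0$.

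For $j\ge k+2$, (3) and (a) give $a_j\ge7\lambda/8-2\delta\ge\lambda/2$. By (c), each of these blocks of $\Gamma$ has an eigenvalue at least $\sqrt K$.

Next we bound $\mathbf{Tr}(\Gamma_-)$. Since $\|M^{(j)}\|\ge K^{-2}$, (10) shows that one eigenvalue of $\Gamma^{(j)}$ has modulus at most $K^{-18}$. By (11),
$$\mathbf{Tr}(\Gamma^{(j)})\ge a_j(1+\theta_j^2/v_j^2)-K^{-10}.$$
Suppose $a_j<0$. Then $j\le k+1$ and $u_{j-1}\ge\lambda/2$; for $j=k+1$ this follows from (3) and (a). Hence $v_j\ge\lambda/4\ge\theta_j$. Also $a_j\ge-2n$ by (3), (4) and (a). So, whatever the sign of $a_j$, we have $\mathbf{Tr}(\Gamma^{(j)}_-)\le4n+1$. Adding block $0$ gives $\mathbf{Tr}(\Gamma_-)+1\le5n^2$, and (9) proves the first claim.

Under either additional hypothesis, $\mathbf{Tr}(P)\ge n+k+3$. Let $\Pi$ project onto the $n-k-1$ eigenvectors of $\Gamma$ found above, whose eigenvalues are at least $\sqrt K$. Then
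$$\langle\Pi,P\rangle\ge\mathbf{Tr}(P)-\mathbf{Tr}(I-\Pi)=\mathbf{Tr}(P)-(n+k+2)\ge1 .$$
Thus $\langle\Gamma_+,P\rangle\ge\sqrt K$, and (9) proves the second claim. ■

### 3.3 Lower Bound for the Perturbed Gradient Flow

Consider any Lipschitz curve $A(t)$, defined on an interval starting at $0$, such that for almost every $t$
$$\dot A=-\big(\nabla q(M)+E(t)\big)A,\qquad M=AA^\top,\qquad\|E(t)\|\le R^{-3}.\tag{12}$$
The error $E(t)$ is arbitrary and need not be symmetric. We assume that $\sigma d^{-\beta}I\preceq M(0)\preceq\sigma d^\beta I$. Since $A$ solves a linear equation with locally bounded coefficients, $M(t)$ remains nonsingular. All statements below refer to times in the interval of definition.

**Lemma 3** *Let $t_1=1/(8Lr)$. Then $\mathbf{Tr}(M(t))\le1$ for $t\le t_1$, and $M(t)\in\Omega$ for $t\ge t_1$. For $T\ge t_1$,*
$$\int_{t_1}^T\chi^2\,dt\le1+TR^{-4}.\tag{13}$$
*Finally, $u_0(t)\le\lambda/2$ for $t\le\sqrt R$.*

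**Proof** Let $\Psi=\mathbf{Tr}(M)/\sigma+\sigma\mathbf{Tr}(M^{-1})$, so that $\Psi(0)\le s$. As long as $\Psi\le2s$, we have
$$M\succeq\frac\sigma{2s}I,\qquad\mathbf{Tr}(M)\le2s\sigma=\frac\lambda{nK},$$
so (4) and (5) apply. During this time $G+E=L\,\mathrm{off}(M)+G'$ with $\|G'\|\le2Lr$.

The term $L\,\mathrm{off}(M)$ contributes $-2L\|\mathrm{off}(M)\|_F^2\le0$ to the derivative of $\mathbf{Tr}(M)$. To the derivative of $\mathbf{Tr}(M^{-1})$ it contributes
$$2L\Big(d-\sum_iM_{ii}(M^{-1})_{ii}\Big)\le0.$$
Hence $\dot\Psi\le4Lr\Psi$, and $\Psi\le\sqrt e\,s<2s$ throughout $[0,t_1]$.

On this interval,
$$\frac{d}{dt}\frac{\|\Delta\|_F^2}2\le-2L\,\mathbf{Tr}(\Delta^2M)+2(80n^2K+1)\,\mathbf{Tr}(M)\,\|\Delta\|_F\le-8nLr\|\Delta\|_F^2+\|\Delta\|_F.$$
Since $\|\Delta(0)\|_F\le1$, we get $\|\Delta(t_1)\|_F\le e^{-n}+1/(8nLr)$. As $L=n^{O(1)}$ and $Lr^2\ge1$, this and (5) give $q(M(t_1))\le0.7$.

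While $M\in\Omega$, (6) yields
$$\dot q\le-2\chi^2+2\chi\|E\|\sqrt{\mathbf{Tr}(M)}\le-\chi^2+R^{-4}.\tag{14}$$
So $q$ can increase only when $\chi\le R^{-2}$. At such a point, $|\langle G,M\rangle|\le1/R$, and $G\succeq-5n^2I$ by Lemma 2. Let $\bar M$ be block diagonal, with $\bar M_{00}=0$ and every entry of the other blocks equal to $r$. By (5), $q(\bar M)\le0.6$. Convexity now gives
$$q(M)\le q(\bar M)+\langle G,M-\bar M\rangle\le0.6+1/R+10n^3r<0.7.$$
Thus $q$ never exceeds $0.7$ after time $t_1$. Integrating (14) proves (13).

Finally, on $\Omega$ we have $(GM)_{00}=a_0u_0+L\sum_{i\ne0}M_{0i}^2\ge-80n^3$. Hence $\dot M_{00}\le n^4$ and $u_0(t)\le(1+n^4t)/R$, which proves the last claim. ■

**Theorem 4** *Every such solution of (12) satisfies*
$$\mathbf{Tr}(M(t))\le R^2\quad\text{and}\quad q(M(t))\ge q(M^\circ)+\frac1{4n}\qquad\text{for all }t\le4^d.$$

**Proof** Let $e_\ell(M)$ be the $\ell$-th elementary symmetric polynomial of the eigenvalues of $M$, and let $\Phi_\ell=\log e_\ell(M)$. The matrix $P_\ell=M\,\nabla\log e_\ell(M)$ is diagonal in an eigenbasis of $M$. Since $e_\ell$ is multilinear and homogeneous of degree $\ell$, with nonnegative coefficients, we have $0\preceq P_\ell\preceq I$ and $\mathbf{Tr}(P_\ell)=\ell$. Moreover,
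$$\tfrac12\dot\Phi_\ell=-\langle G+E,P_\ell\rangle\le1-\langle G,P_\ell\rangle.\tag{15}$$

Let $T_\ell$ be the first time $t\ge\sqrt R$ with $\nu(M(t))\ge\ell$, or $\infty$ if there is none. We claim that
$$T_\ell\ge n\,T_{\ell-2}\qquad\text{for }n+3\le\ell\le d.\tag{16}$$
Assume $T_\ell<\infty$. By (13), the times in $[t_1,T_\ell]$ with $\chi>1/L$ have measure at most $L^2(1+T_\ell R^{-4})$. At these times $|\langle G,P_\ell\rangle|\le L$, by (6).

At all other times in $[t_1,T_\ell]$, Lemma 2 applies. Its stronger conclusion holds before $T_{\ell-2}$, because $u_0\le\lambda/2$ up to time $\sqrt R$, and $\nu(M)\le\ell-3$ from then until $T_{\ell-2}$. Integrating (15) and using $T_\ell\ge\sqrt R=L^4$ gives
$$\begin{aligned}\tfrac12\big(\Phi_\ell(T_\ell)-\Phi_\ell(t_1)\big)&\le-\sqrt K\,(T_{\ell-2}-t_1)+(5n^2+1)T_\ell+2L^3(1+T_\ell R^{-4})\\&\le-\sqrt K\,T_{\ell-2}+(5n^2+3)T_\ell.\end{aligned}$$
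On the left, $\Phi_\ell(t_1)\le0$ because $\mathbf{Tr}(M(t_1))\le1$, and $\Phi_\ell(T_\ell)\ge d\log(r/2)\ge-2T_\ell$. Hence $\sqrt K\,T_{\ell-2}\le6n^2T_\ell$, which proves (16).

Iterating (16) gives $T_{n+k_0}\ge n^{(k_0-2)/2}>4^d$. So at each time $t\le4^d$, one of the two cases of Lemma 1 holds. The trace bound follows from Lemma 3 and (6). ■

### 3.4 Lower Bound for LMNN

Rescale by setting $Q(M)=q(\sigma M)/\sigma$ and $M^\star=M^\circ/\sigma$. Choose a sufficiently large integer $\rho=d^{O(1)}$. Theorem 4 then implies the following.

> **(P)** Suppose $\dot A=-(\nabla Q(AA^\top)+E)A$ with $\|E\|\le1/\rho$, and $d^{-\beta}I\preceq M(0)\preceq d^\beta I$. Then $\mathbf{Tr}(M(t))\le\rho$ and $Q(M(t))\ge Q(M^\star)+3$ for all $t\le4^d$.

By inspection, $Q$ is an affine function plus at most $d^2$ terms $\frac12\langle C,M\rangle^2$. Each $C$ has the form $xx^\top-yy^\top$ with $x\perp y$, where one vector may be zero. Every real multiple of such a matrix equals $C_\tau$ for some triplet. We may assume $\|C\|,\ \|\nabla Q(0)\|,\ \mathbf{Tr}(M^\star)\le\rho$. Let $\mathcal B=\{M\succeq0:\mathbf{Tr}(M)\le2\rho\}$.

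**Lemma 5** *There are a number $1\le\Lambda\le d^{O(1)}$ and an LMNN instance with $d^{O(1)}$ pairs and triplets, points of norm $d^{O(1)}$ and $X_{\mathcal S}\succeq I$, such that*
$$\|G/\Lambda-\nabla Q(M)\|\le\rho^{-2}\qquad\text{for all }M\in\mathcal B,\ G\in\partial f(M).\tag{17}$$
*These properties persist when every point is moved by a sufficiently small inverse-polynomial amount.*

**Proof** Let $m=3d^2\rho^3$ and $\Lambda=m^2$. Fix a term $\frac12z^2$ of $Q$, where $z=\langle C,M\rangle$. On $\mathcal B$ we have $|z|\le2\rho^2$. For $k=1,\dots,2\rho^2m$, create $k$ triplets with matrix $mC/k$ and $k$ triplets with matrix $-mC/k$. Together they contribute
$$\sum_k\big[(k-mz)_++(k+mz)_+\big]=\text{const}+\sum_k(m|z|-k)_+ .$$
Every sub-derivative of this function of $z$ is within $m$ of $m^2z$. After division by $\Lambda$, all the terms together cause a gradient error of at most $d^2\rho/m=\rho^{-2}/3$.

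Place the similar pair of each triplet in $\mathcal S$, and let $X'$ be the resulting scatter matrix. It remains to add the linear term with matrix $Z=\Lambda\nabla Q(0)-X'$. For each standard basis vector $e$, create $m'$ triplets with matrix $ee^\top/(4\rho)$ and $x_i=x_j$. Their hinge arguments are at least $1/2$ on $\mathcal B$, so they add $-m'I/(4\rho)$ to the gradient. Choose $m'=d^{O(1)}$ with $Z+m'I/(4\rho)\succeq2I$, and add $d$ similar pairs having this scatter matrix. This proves (17) with error $\rho^{-2}/3$.

Now move the points so little that each hinge argument changes by less than $1/(4\rho^2m)$ on $\mathcal B$. For a given $M$ and a given term of $Q$, at most one group of $k$ identical hinges can change its status. This adds at most $\rho^{-2}/3$ to the error. The change in the matrices themselves adds at most $\rho^{-2}/3$ if the displacement is a small enough inverse polynomial. ■

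We can now prove the main lower bound.

**Theorem 6** *For every $\beta\ge1$ there is a constant $c$ such that, for all sufficiently large odd $d$, some LMNN instance in $\mathbb R^d$ has the following properties.*

1. *It has at most $d^c$ pairs and triplets, its points have norm at most $d^c$, and $X_{\mathcal S}\succeq I$.*
2. *Take any width $p\ge d$, any $A_0$ with $d^{-\beta}I\preceq A_0A_0^\top\preceq d^\beta I$, and any fixed sequence of steps $0<\alpha_t\le d^{-c}$. Then method (2) satisfies*
$$f(M_t)\ge\min_{M\succeq0}f(M)+1\qquad\text{whenever }\sum_{i<t}\alpha_i\le2^d,$$
*and in particular for all $t\le2^d$. For the stochastic version, with any batch sizes, this holds for all such $t$ simultaneously with probability at least $1-e^{-d}$.*
3. *Both statements remain true when each point is moved by at most $d^{-c}$.*

*The deterministic assertion in statement 2 also holds for a strongly convex quadratic whose coefficients and condition number are at most $d^c$.*

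**Proof** Use the instance of Lemma 5. For the quadratic assertion, take $f=Q$ and $\Lambda=1$. Replace $f$ by $f/\Lambda$ and $\alpha_t$ by $\Lambda\alpha_t$. The time horizon becomes $\Lambda2^d<4^d-1$, and the steps are at most $\bar\alpha=\Lambda d^{-c}$. On $\mathcal B$, the full and mini-batch gradients have norm at most some $B=d^{O(1)}$.

Fix a sufficiently small inverse polynomial $h$, and take $c$ large enough that $\bar\alpha\le h$. Group the steps into consecutive windows whose total step length lies in $[h,2h]$; the last window may be incomplete. Let $\bar G_t$ be the conditional mean of $G_t$. Azuma's inequality, applied to each entry, shows that a given window violates
$$\Big\|\sum_t\alpha_t(G_t-\bar G_t)\mathbf 1_{\{M_t\in\mathcal B\}}\Big\|\le h\rho^{-2}\tag{18}$$
with probability at most $2d^2\exp\big(-h/(16B^2\rho^4d^2\bar\alpha)\big)$. There are at most $4^d/h$ windows. So for large $c$, (18) holds in all of them with probability at least $1-e^{-d}$. For full sub-gradients it always holds. Assume it from now on.

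We argue by induction over the windows. Suppose a window of length $h'$ starts at $A$, with $M=AA^\top$ and $\mathbf{Tr}(M)\le\rho$. Its iterates are within $O(hB\rho)$ of $M$ in trace norm, so they lie in $\mathcal B$. Also,
$$\prod_t(I-\alpha_tG_t)=I-\sum_t\alpha_tG_t+O(h^2B^2).$$
By (17) and (18), a complete window therefore ends at $(I-h'X)A$ for some $X$ with $\|X-\nabla Q(M)\|\le2\rho^{-2}+h\,d^{O(1)}$. The exponent here does not depend on the choice of $h$.

The interpolation $A(t)=(I-tX)A$, $0\le t\le h'$, solves $\dot A(t)=-X(I-tX)^{-1}A(t)$. This is the equation in (P), with an error of norm at most $2\rho^{-2}+h\,d^{O(1)}\le1/\rho$. Apply (P) to the interpolated path constructed so far. At the end of the window the trace is again at most $\rho$, and $Q\ge Q(M^\star)+3$. This completes the induction.

For small $h$, the value of $Q$ varies by at most $1$ within a window. Hence $Q(M_t)\ge Q(M^\star)+2$ at every iterate. Integrating (17) along the segment from $M^\star$ to $M_t$ gives $f(M_t)-f(M^\star)\ge2-3/\rho\ge1$. Undoing the division by $\Lambda$ only increases this gap. ■

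We close this section with two remarks. Firstly, the admissible starting points include $A_0=I$. For $\beta=3$ they also include, with probability $1-o(1)$, a factor with independent $N(0,1/p)$ entries, by standard singular value bounds. Secondly, the instances are easy for convex methods. Since $X_{\mathcal S}\succeq I$, every minimizer has trace at most $f(0)\le d^c$, so projected sub-gradient descent reaches error below $1$ in polynomial time.

## 4. A Polynomial-Time Algorithm with Additive Noise

The symbols of Section 3 are now free for reuse. Let $f$ be any convex function on $\mathbb S^d$. We assume that at each $M\succeq0$ we can draw a symmetric matrix $G$ with $\|G\|\le B$ whose conditional mean lies in $\partial f(M)$. We also assume that, for some $\mu,R>0$,
$$f(M)\ge f(0)+\mu\big(\mathbf{Tr}(M)-R\big)\ \text{ on }\mathbb S^d_+,\qquad\|A_0\|_F^2\le R.\tag{19}$$
For LMNN with $X_{\mathcal S}\succ0$, one can take $\mu=\lambda_{\min}(X_{\mathcal S})$ and $R=\max\{|\mathcal T|/\mu,\|A_0\|_F^2\}$. The algorithm is given in Table 1.

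> **Input:** width $p\ge d+2$, factor $A_0$, accuracy $0<\varepsilon\le\min\{1/12,\ \mu/(2B)\}$
>
> **Parameters:** $D=\dfrac{dp}{p-d-1}$, $\quad\alpha=\dfrac{\varepsilon^2}{8D}$, $\quad T=\dfrac{\varepsilon}{dp}$, $\quad N=\Big\lceil\dfrac{128D^2}{\varepsilon^3}\log\dfrac{4D}\varepsilon\Big\rceil$
>
> **for** $t=0,\dots,2N-1$ **do**
> - draw a stochastic sub-gradient $G_t$ at $M_t=A_tA_t^\top$
> - draw an independent standard Gaussian matrix $Z_t\in\mathbb R^{d\times p}$
> - $A_{t+1}=\big(I-(\alpha/B)G_t\big)A_t+\sqrt{2\alpha TR}\,Z_t$
>
> **Output:** $\widehat M=\frac1N\sum_{t=N+1}^{2N}M_t$

Table 1: Factorized Sub-gradient Algorithm with Additive Noise

For the analysis, replace $f(M)$ by $f(RM)/(BR)$. Then $B=R=1$ and $2\varepsilon\le\mu\le1$. The function $f$ is $1$-Lipschitz in trace norm on $\mathbb S^d_+$, and it has a minimizer $M^*$ there with $\mathbf{Tr}(M^*)\le1$. Put
$$U(A)=\tfrac12\big(f(AA^\top)-f(M^*)\big),\qquad\kappa=\frac\varepsilon{8D},\qquad\text{so that }\alpha=\kappa\varepsilon.$$
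For a law $\omega$ on $\mathbb R^{d\times p}$, let $h(\omega)$ be its differential entropy and $m(\omega)=\mathbb E_\omega\|A\|_F^2$. Its free energy is $\mathcal F(\omega)=\mathbb E_\omega U-Th(\omega)$. We write $W$ for the $2$-Wasserstein distance.

The key step lifts the segment from $M$ to $M^*$ to the space of factors. The lift is long when $M$ is nearly singular, but the gain in entropy pays for its length.

**Lemma 7** *If $m(\omega)$ and $h(\omega)$ are finite, there is a law $\omega'$ with*
$$\mathcal F(\omega')+4W^2(\omega,\omega')\le\mathcal F(\omega)-\kappa\,\mathbb E_\omega U+\kappa\varepsilon+8\kappa^2\big(m(\omega)+1\big).$$

**Proof** Almost every $A$ can be written as $M^{1/2}V$ with $M\succ0$ and $VV^\top=I$. Let $\kappa'=\kappa/(1-\kappa)\le2\kappa$ and $X=M^{-1/2}(\kappa'M^*)^{1/2}$. Define
$$A''=M^{1/2}(I+XX^\top)^{1/2}V,\qquad A'=\sqrt{1-\kappa}\,A'',\qquad\ell=\log\det(I+XX^\top),$$
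and let $\omega'$ be the law of $A'$. Since $A'A'^\top=(1-\kappa)M+\kappa M^*$, convexity gives $\mathbb E_{\omega'}U\le(1-\kappa)\mathbb E_\omega U$.

In the coordinates $(M,V)$, Lebesgue measure is a constant times $\det(M)^{(p-d-1)/2}\,dM\,dV$, where $dV$ is the orthogonally invariant measure (Muirhead, 1982, Theorem 2.1.14). The map $A\mapsto A''$ translates $M$ and multiplies $V$ by an orthogonal matrix depending only on $M$. It is therefore injective, with Jacobian $e^{(p-d-1)\ell/2}$. Since $T(p-d-1)=8\kappa$,
$$Th(\omega')=Th(\omega)+4\kappa\,\mathbb E\ell+\tfrac\varepsilon2\log(1-\kappa)\ge Th(\omega)+4\kappa\,\mathbb E\ell-\kappa\varepsilon.$$
In particular $\mathbb E\ell<\infty$, because $m(\omega')<\infty$.

To bound the displacement, let
$$\psi(y)=\frac{(\sqrt{1+y}-1)^2}{y}=\tanh\Big(\tfrac14\log(1+y)\Big)\le\tfrac14\log(1+y).$$
Then $\big((I+XX^\top)^{1/2}-I\big)^2=X\psi(X^\top X)X^\top$. Also $X^\top MX=\kappa'M^*\preceq2\kappa I$. Hence
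$$\|A''-A\|_F^2=\mathbf{Tr}\big(\psi(X^\top X)\,X^\top MX\big)\le\kappa\ell/2 .$$
Finally, $\|A'-A''\|_F^2\le\kappa^2(\|A\|_F^2+1)$. So $W^2(\omega,\omega')\le\kappa\,\mathbb E\ell+2\kappa^2(m(\omega)+1)$, and the terms in $\mathbb E\ell$ cancel. ■

For $t\ge1$, let $\pi_t$ be the law of $A_t$, and let $\pi_t^-$ be its law just before the noise is added. Then $W^2(\pi_t^-,\pi_t)\le2\alpha\varepsilon$.

Every $G\in\partial f(M)$ satisfies $\langle G,M\rangle\ge f(M)-f(0)\ge\mu(\mathbf{Tr}(M)-1)$. Since $\alpha\le\mu$ and $2\varepsilon\le\mu$, expanding the update gives
$$\mathbb E\|A_{t+1}\|_F^2\le(1-\alpha\mu)\,\mathbb E\|A_t\|_F^2+3\alpha\mu.$$
Thus $m(\pi_t^-)\le m(\pi_t)\le3$, and $e_t:=\mathbb EU(A_t)\le2$. We measure progress by
$$\mathcal E_t=\min_\omega\big\{\mathcal F(\omega)+2W^2(\pi_t^-,\omega)\big\}.\tag{20}$$
The minimum is attained. Indeed, $\mathcal F/T$ is a relative entropy up to a constant, so it has weakly compact sublevel sets, and $W$ is weakly lower semi-continuous.

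**Lemma 8** *For every $t\ge1$, we have $\mathcal E_{t+1}\le\mathcal E_t-\alpha\kappa\,(e_t-19\varepsilon)$.*

**Proof** Let $\omega$ attain (20), and put $w=W(\pi_t^-,\omega)$. If $G\in\partial f(AA^\top)$ and $\|G\|\le1$, convexity of $f$ gives
$$U(A')\ge U(A)+\langle GA,A'-A\rangle-\tfrac12\|A'-A\|_F^2 .$$
Couple $A'\sim\omega$ optimally with $A_t$, and independently of $G_t$ given $A_t$. Expanding the square yields
$$W^2(\pi_{t+1}^-,\omega)\le(1+\alpha)W^2(\pi_t,\omega)+2\alpha(\mathbb E_\omega U-e_t)+3\alpha^2.$$

Convolution with $N(0,2\alpha TI)$ is the heat flow for time $\alpha T$. Its evolution variational inequality (Ambrosio et al., 2008, Chapter 11; Durmus et al., 2019) gives
$$W^2(\pi_t,\omega)\le w^2+2\alpha T\big(h(\pi_t)-h(\omega)\big).$$
We also have $W^2(\pi_t,\omega)\le2w^2+4\alpha\varepsilon$ by the triangle inequality, and $\mathcal F(\omega)-\mathcal F(\pi_t)\le-2w^2+4\alpha\varepsilon$ by minimality. Therefore
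$$W^2(\pi_{t+1}^-,\omega)\le w^2+\alpha W^2(\pi_t,\omega)+2\alpha\big(\mathcal F(\omega)-\mathcal F(\pi_t)\big)+3\alpha^2\le(1-2\alpha)w^2+4\alpha^2.$$
Using $\omega$ as a candidate in the definition of $\mathcal E_{t+1}$ gives
$$\mathcal E_{t+1}\le\mathcal E_t-4\alpha w^2+8\alpha\kappa\varepsilon.$$

It remains to show that $e_t\le3w^2/\kappa+11\varepsilon$. This is clear if $w>1$, so assume $w\le1$. Then $m(\omega)\le8$. For the law $\omega'$ of Lemma 7, minimality gives
$$\mathcal F(\omega)+2w^2\le\mathcal F(\omega')+4w^2+4W^2(\omega,\omega').$$
Hence $\mathbb E_\omega U\le2w^2/\kappa+\varepsilon+72\kappa\le2w^2/\kappa+10\varepsilon$.

Finally, $|U(A)-U(A')|\le\frac12(\|A\|_F+\|A'\|_F)\|A-A'\|_F$. So
$$e_t-\mathbb E_\omega U\le3w+3\sqrt{2\alpha\varepsilon}\le\frac{w^2}\kappa+\frac{9\kappa}4+\frac\varepsilon2\le\frac{w^2}\kappa+\varepsilon,$$
as required. ■

**Theorem 9** *Under the assumptions of this section, the algorithm in Table 1 satisfies*
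$$\mathbb Ef(\widehat M)-\min_{M\succeq0}f(M)\le50\,BR\,\varepsilon .$$
*It uses $O(d^2\varepsilon^{-3}\log(d/\varepsilon))$ iterations when $p\ge2d+2$, and $O(d^4\varepsilon^{-3}\log(d/\varepsilon))$ iterations for every $p\ge d+2$.*

**Proof** By (19) and $U\ge0$, we have $U(A)/T\ge\frac{dp}2(\|A\|_F^2-1)$. Hence every law satisfies
$$\mathcal F\ge-T\log\int e^{-U/T}\ge\mathcal F_*:=-\frac\varepsilon2\log\frac{2\pi e}{dp}.$$
Let $y_t=\mathcal E_t-\mathcal F_*\ge0$ and $\Lambda=2\log(4D/\varepsilon)\ge7$. The added noise ensures $h(\pi_t)\ge\frac{dp}2\log(4\pi e\alpha T)$. Taking $\omega=\pi_t$ in (20) gives
$$y_t\le e_t+4\alpha\varepsilon+\frac\varepsilon2\log\frac1{2\alpha\varepsilon}\le e_t+\varepsilon\Lambda .$$
With Lemma 8, this implies $y_{t+1}\le(1-\alpha\kappa)y_t+\alpha\kappa\varepsilon(\Lambda+19)$. Since $y_1\le2+\varepsilon\Lambda$ and $\alpha\kappa N\ge\Lambda$, we obtain $y_{N+1}\le\varepsilon(\Lambda+20)$.

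Summing Lemma 8 over $N<t\le2N$ now gives
$$\frac1N\sum_{t=N+1}^{2N}e_t\le19\varepsilon+\frac{y_{N+1}}\Lambda\le23\varepsilon.$$
Convexity of $f$ and rescaling prove the error bound. For the iteration counts, note that $D\le2d$ when $p\ge2d+2$, and that $D\le d(d+2)$ always. ■

On the instances of Theorem 6, the quantities $B$, $R$ and $1/\mu$ are $d^{O(1)}$. So for $p\ge d+2$, the two theorems separate the noisy and noiseless methods exponentially, on the same data and from the same starting point. Table 1 is also cheap per step: apart from forming $G_tA_t$, it needs $O(dp)$ operations.

## 5. Related Work and Discussion

Burer and Monteiro (2003, 2005) introduced the factorized approach to semi-definite programming. Boumal et al. (2016) showed that second-order critical points are generically optimal once the width exceeds roughly the square root of twice the number of constraints. Cifuentes and Moitra (2022) obtained polynomial time in a smoothed setting, using a method that finds approximate second-order points. Theorem 6 shows that such landscape results do not give a polynomial bound for plain descent, even at full width and after perturbing the data.

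Lee et al. (2016) proved that randomly initialized gradient descent avoids strict saddles. Chizat and Bach (2018) and Bach and Chizat (2022) proved that limits of certain over-parameterized gradient flows are globally optimal, including the full-rank flow for $f(AA^\top)$ with smooth convex $f$. These results give no rate. Theorem 4 rules out a general polynomial rate for that flow, at any width $p\ge d$.

Polynomial rates are known under additional structure. Examples are restricted isometry conditions (Li et al., 2018; Stöger and Soltanolkotabi, 2021) and diagonal problems, where the flow is a mirror descent (Amid and Warmuth, 2020). Our gradients do not commute, which lets a determinant fall and recover at very different speeds.

The closest lower bound is that of Du et al. (2017), from whom we take the idea of successive saddle points with geometrically growing escape times. They design a non-convex function freely, whereas here every gradient must come from a single convex function of $AA^\top$. The chain in $\varphi$ is the tridiagonal quadratic of Nesterov (2003). Its $2\times2$ blocks and the spectral estimate of Lemma 2 are the new ingredients.

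For non-smooth objectives, Davis and Drusvyatskiy (2019) bounded the time to reach near-stationarity, which by itself does not imply optimality. Cai et al. (2026) proved convergence to critical points in factorized robust recovery, and to global minima in rank-one symmetric robust PCA. Li (2026) studies attraction of stochastic sub-gradient methods to non-minimizers of semialgebraic functions. The perturbed gradient method of Jin et al. (2017) and the Riemannian Langevin method of Li and Erdogdu (2023) require smoothness. We know of no earlier polynomial global guarantee for a factorized sub-gradient method on general Lipschitz convex objectives. Lemma 8 combines the envelope argument of Davis and Drusvyatskiy with the Wasserstein splitting of Durmus et al. (2019). Lemma 7 turns the resulting stationarity into global optimality.

Our results have limitations. The lower bound is proved in exact arithmetic, for steps below an inverse polynomial whose exponent we have not optimized. Its unit gap is an inverse-polynomial fraction of the scale of $f$. The triplets are part of the input, as in (1), and are not generated by a nearest neighbor rule. The upper bound does not cover the widths $d$ and $d+1$.

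## 6. Conclusion

Factorized sub-gradient descent for LMNN has no spurious local minima, yet it can need exponential time, and the same is true for strongly convex quadratics. Additive Gaussian noise and two extra columns make it polynomial for every coercive Lipschitz convex objective. Two questions remain: whether the noisy method is polynomial at width exactly $d$, and whether its dependence on the accuracy can be reduced to the convex rate $\varepsilon^{-2}$.
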